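\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Generic Existence and Uniqueness of Optimal Controls with State Constraints for Nonconvex Stochastic Evolution Equations with Jumps}
\author{Claude}
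\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control of a stochastic evolution equation with jumps and random coefficients under finitely many equality constraints in expectation. The control takes values in a compact metric space and acts on the drift and the jumps. The data are Lipschitz, and the controlled part of the uncompensated drift passes through Hilbert--Schmidt operators, which is automatic in finite dimension. We assume no convexity, differentiability, nondegeneracy or compact embedding. We add a continuous deterministic function of time to the diffusion coefficient, and a continuous deterministic function of time and control to the running cost. For a dense $G_\delta$ set of such perturbations, the problem has exactly one optimal control in the strong formulation. This holds simultaneously for all initial states in a given $\sigma$-compact set and all constraint levels in the relative interior of the convex hull of the attainable levels. An example shows that perturbing the cost and the initial state alone is not enough.
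\end{abstract}

\section{Introduction}

Consider, in a Gelfand triple $V\subset H\subset V^*$, the controlled equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=[A(t)X(t)+b(t,X(t),u(t))]dt+[B(t)X(t)+g(t,X(t))+\gamma(t)]dW(t)\\
&\quad+\int_E\sigma(t,e,X(t-),u(t))\tilde\mu(de,dt),\\
X(0)&=x,
\end{aligned}\right.
\end{equation}
with the cost functional
\begin{equation}\label{cost}
J(u)=\EE\Big[\int_0^T\big\{l(t,X(t),u(t))+\psi(t,u(t))\big\}dt+\Phi(X(T))\Big]
\end{equation}
and the state constraint
\begin{equation}\label{con}
G(u):=\EE[\phi(X(T))]=c\in\R^d .
\end{equation}
Here $W$ is a one-dimensional Brownian motion and $\tilde\mu$ is a compensated Poisson random measure. Controls are predictable for the filtration generated by these two noises; this is the \emph{strong formulation}. The coefficients may be random. The functions $\gamma$ and $\psi$ are deterministic, and we regard them as perturbations.

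Meng, Shi and Tang \cite{MST} derived a maximum principle for this problem with $\gamma=\psi=0$, one constraint and a convex control domain. They also allow the control in $g$. Related necessary conditions appear in \cite{DM,LZ,TM} and, recently, in \cite{LW,MMT}. These results describe an optimal control if there is one. Whether there is one is a separate question.

The classical existence theorem in the strong formulation concerns linear systems with convex costs \cite[Chapter 2]{YZ}. Compactness methods produce relaxed controls on another probability space \cite{ENJ,HL}. Girsanov's theorem gives weak optimal controls when there is noise in the controlled directions \cite{DV,FT}. Passing from weak to strong solutions can fail \cite{CR,Us}. For finite-dimensional equations with a one-sided Lipschitz drift and a constant noise coefficient, strong solutions exist from almost every initial state \cite{LS}. Constraints cause a further difficulty. Randomizing at a small time makes the closure of the attainable set convex \cite{Pf}, but exact randomization at time zero is impossible. Equality constraints are also the obstacle to identifying the strong and weak values in \cite{PTZ}.

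For deterministic nonconvex problems, existence is known for generic cost integrands \cite{IZ,Za}. In the stochastic case, Stegall's principle \cite{St} gives a unique minimizer of an unconstrained problem after a \emph{random} linear perturbation of the cost. Such a perturbation is an arbitrary adapted process, so it can single out a control scenario by scenario.

The purpose of this paper is to show that \emph{deterministic} perturbations are enough, also in the presence of \eqref{con}. Under Assumption \ref{ass}, Theorem \ref{main} gives a dense $G_\delta$ set of pairs $(\gamma,\psi)$, for the uniform norm, with the following property. For every initial state in a prescribed $\sigma$-compact set and every $c$ in the relative interior of the convex hull of the range of $G$, there is exactly one optimal control. It minimizes a Lagrangian in which the cost has multiplier one, and every minimizing sequence converges to it. When $\dim H<\infty$, all initial states are covered at once. We know of no earlier result of this kind for degenerate systems that are nonconvex in both the state and the control.

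The theorem has restrictions. The control set is compact, the data are globally Lipschitz, the control does not enter $g$, and in infinite dimension the drift satisfies a structure condition. Genericity is meant in the sense of Baire.

The proof uses two kinds of fast oscillation. An oscillating $\gamma$ turns the single Brownian motion $W$ into an infinite-dimensional noise that is almost independent of the coefficients. An oscillating $\psi$ makes ties in the Hamiltonian rare. Together they force any two nearly optimal controls to be close. The appearance of an independent Brownian motion from oscillating integrands is classical \cite{Ro}. Removing ties by a small payoff disturbance goes back to Harsanyi \cite{Ha}, and smoothing by fast deterministic signals is the dither of \cite{ZS}. Our verification argument is the usual one by backward equations \cite{CF,FT}, and our comparison of two controls is in the spirit of Zvonkin \cite{Zv}.

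Section 2 states the problem. Section 3 introduces the Lagrangian and the perturbations. Section 4 treats an auxiliary problem with an independent noise. Section 5 removes that noise and proves the main theorem. The Appendix collects estimates for forward and backward equations.

\section{Problem formulation}

Let $V\subset H$ be separable Hilbert spaces, with a dense and continuous embedding. We write $\|\cdot\|$ for the norm of $H$. Let $\mu$ be a Poisson random measure on $(0,T]\times E$, independent of $W$, with intensity $\nu(de)dt$. Here $E\subset\R$ is a Borel set and $\nu(E)<\infty$. Put $\tilde\mu=\mu-\nu(de)dt$, and let $\mathbb F$ be the augmented filtration of $(W,\mu)$. We regard random coefficients as Borel functionals of the path of $(W,\mu)$, nonanticipative when they depend on time. They can then be evaluated along any copy of this pair.

The control domain is a compact metric space $(U,\varrho)$, normalized to have diameter at most one. The set $\cA$ of $U$-valued $\mathbb F$-predictable processes is complete for the metric
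\[
d(u,v)=\EE\int_0^T\varrho(u(t),v(t))\,dt .
\]

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] The processes $A$ and $B$, with values in $\mathscr L(V,V^*)$ and $\mathscr L(V,H)$, are weakly predictable and uniformly bounded. There are $\alpha_0,C>0$ such that
\[
2\langle A(t)y,y\rangle+\|B(t)y\|^2+\alpha_0\|y\|_V^2\le C\|y\|^2,\qquad y\in V.
\]
\item[(ii)] The $H$-valued maps $b,g,\sigma$ and the real-valued map $l$ are predictable. The maps $\Phi$ and $\phi$, with values in $\R$ and $\R^d$, are $\mathscr F_T$-measurable. All of them are Lipschitz in $(x,u)$, uniformly in $(t,\omega,e)$, and square integrable at $x=0$.
\item[(iii)] There is a map $b_0$, with the same properties as $g$, for which the following holds. For each $u\in U$ there are a Hilbert--Schmidt operator $\Gamma_u:\ell^2\to H$ and a bounded predictable $\ell^2$-valued map $k_u(t,x)$, uniformly Lipschitz in $x$, such that
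\[
b(t,x,u)-\int_E\sigma(t,e,x,u)\nu(de)=b_0(t,x)+\Gamma_uk_u(t,x).
\]
\end{enumerate}
\end{assumption}

Condition (i) is implied by the coercivity condition of \cite{MST}. Condition (iii) requires no uniformity in $u$. If $\dim H<\infty$ it follows from (ii): take for $b_0$ the left-hand side at a fixed control value. It also holds for finitely many actuators with bounded Lipschitz gains, and for additive distributed controls of the form $b=b'(t,x)+b''(u)$, $\sigma=\sigma'(t,e,x)+\sigma''(e,u)$ with $b'',\sigma''$ deterministic.

The perturbation $\pi=(\gamma,\psi)$ ranges over the Banach space
\[
\Pi=C([0,T];H)\times C([0,T]\times U).
\]
By Lemma \ref{A1}, equation \eqref{state} has a unique solution $X^u$ for each $u\in\cA$. The maps $J$ and $G$ are bounded on $\cA$, and they are continuous by Lemma \ref{A2}.

\begin{problem}\label{prob}
Given $\pi\in\Pi$, $x\in H$ and $c\in\R^d$, minimize $J(u)$ over all $u\in\cA$ with $G(u)=c$.
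\end{problem}

The letter $K$ denotes constants that may change from line to line.

\section{Penalized optimal control problem}

For $z=(x,\lambda)\in H\times\R^d$, define the Lagrangian
\[
L_{\pi,z}(u)=J(u)+\lambda\cdot G(u).
\]
An \emph{$\eta$-minimizer} of a functional is a point at which its value exceeds the infimum by at most $\eta$. Let $\Delta(\pi,z;\eta)$ be the diameter of the set of $\eta$-minimizers of $L_{\pi,z}$. If $\Delta(\pi,z;\eta)\to0$ as $\eta\to0$, then by completeness $L_{\pi,z}$ has a unique minimizer, and all minimizing sequences converge to it.

For a compact set $\cZ\subset H\times\R^d$ and $\delta>0$, put
\[
\Pi(\cZ,\delta)=\Big\{\pi\in\Pi:\ \sup_{z\in\cZ}\Delta(\pi,z;\eta)<\delta\ \text{ for some }\eta>0\Big\}.
\]

\begin{lemma}\label{open}
On bounded sets of parameters,
\begin{equation}\label{equi}
\sup_{u\in\cA}|L_{\pi,z}(u)-L_{\pi',z'}(u)|\le K(\|\pi-\pi'\|+\|z-z'\|).
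\end{equation}
The set $\Pi(\cZ,\delta)$ is open.
\end{lemma}

\begin{proof}
Estimate \eqref{equi} follows from Lemma \ref{A1} and Assumption \ref{ass}(ii). If $\pi'$ is close to $\pi$, it shows that the $\eta/2$-minimizers of $L_{\pi',z}$ are $\eta$-minimizers of $L_{\pi,z}$, for all $z\in\cZ$.
\end{proof}

Our task is to prove that $\Pi(\cZ,\delta)$ is dense. Fix $\eps>0$ and $\pi_0=(\gamma_0,\psi_0)$, with $\psi_0$ uniformly Lipschitz in $u$. Such points are dense in $\Pi$. By absorbing $\gamma_0$ into $g$ and $\psi_0$ into $l$, we may assume $\pi_0=0$. We now construct perturbations of size at most $4\eps$.

\paragraph{The perturbation of the cost.}
By Lemma \ref{A2} there is a constant $L_0$ such that $L_{(\gamma,0),z}$ is $L_0$-Lipschitz on $\cA$ for all $z\in\cZ$ and all $\gamma$. Indeed, $\gamma$ cancels in the difference of two states. Choose a finite set $F\subset U$ with
\[
\varrho(u,F)\le\eps/(L_0+2),\qquad u\in U.
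\]
Excluding the trivial case where $U$ is a point, we may assume $|F|\ge2$. Let $\eps'\in(0,\eps]$ be smaller than the distance between any two points of $F$.

Let $\xi:\R\to[0,\eps']^F$ be continuous and $1$-periodic, and let it map Lebesgue measure on $[0,1]$ to the uniform distribution on the cube. Hilbert's space-filling curve, run forward and then backward, has these properties. Set
\[
\psi^n(t,u)=\min_{a\in F}\{\xi_a(nt)+\varrho(u,a)\}+(L_0+2)\varrho(u,F).
\]
Then $0\le\psi^n\le3\eps$, and $\psi^n(t,a)=\xi_a(nt)$ for $a\in F$. For $F$-valued controls we use the distance
\[
d_0(u,v)=\EE\int_0^T\one_{u(t)\ne v(t)}dt\ \ge\ d(u,v).
\]

\begin{lemma}\label{finite}
Let $\pi=(\gamma,\psi^n)$ and $z\in\cZ$. Then $\Delta(\pi,z;\eta)$ is at most $2\eta$ plus the $d_0$-diameter of the set of $\eta$-minimizers of $L_{\pi,z}$ restricted to $F$-valued controls.
\end{lemma}

\begin{proof}
Let $u^F(t)$ be a nearest point of $F$ to $u(t)$, with a fixed rule for ties. The first term of $\psi^n$ is $1$-Lipschitz in $u$. Hence $L_{\pi,z}(u)\ge L_{\pi,z}(u^F)+d(u,u^F)$. If $u$ is an $\eta$-minimizer, then so is $u^F$, and $d(u,u^F)\le\eta$.
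\end{proof}

\paragraph{The perturbation of the diffusion.}
Identify $(\ell^2)^F$ with $\ell^2$ and combine the operators $\Gamma_a$, $a\in F$, into one operator $\Gamma$. We obtain
\[
b(t,x,a)-\int_E\sigma(t,e,x,a)\nu(de)=b_0(t,x)+\Gamma k(t,x,a),\qquad a\in F,
\]
with $k$ bounded and Lipschitz in $x$. After multiplying $\Gamma$ and dividing $k$ by the same constant, we have $\sqrt2\,\|\Gamma\|_{HS}\le\eps$.

Let $(e_j)_{j\ge1}$ be an orthonormal basis of eigenvectors of $\Gamma^*\Gamma$. Let $r_0=1,r_1,r_2,\dots$ be the real trigonometric orthonormal basis of $L^2(0,1)$, extended periodically. Set
\[
\gamma^m(t)=\sum_{j\ge1}r_j(mt/T)\,\Gamma e_j .
\]
The vectors $\Gamma e_j$ are orthogonal and $r_j^2\le2$. Thus the series converges uniformly and $\|\gamma^m(t)\|\le\eps$.

We shall show that $(\gamma^m,\psi^n)\in\Pi(\cZ,\delta)$ when first $n$ and then $m$ is chosen large.

\section{The problem with an independent noise}

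Fix $z=(x,\lambda)$ and write $\Psi=\Phi+\lambda\cdot\phi$. Constants may depend on $z$ and on $F,\eps',\Gamma,k$, but not on $n$, $m$ or the controls. On $\R^F$ we use the maximum norm.

Let $\beta_0=W,\beta_1,\beta_2,\dots$ be independent Brownian motions on $[-T,T]$ that vanish at $0$ and are independent of $\mu$. Negative times will be used only in Section 5. Put $\beta=\sum_{j\ge1}\beta_je_j$, a cylindrical Wiener process. Let $\mathbb G=(\mathscr G_t)_{t\in[0,T]}$ be the augmented filtration generated by all these noises up to time $t$. The coefficients still depend only on $(W,\mu)$.

An \emph{input} is a pair $(q,\alpha)$ of $\mathbb G$-predictable processes, where $q$ is $\ell^2$-valued with $|q|\le\sup|k|$ and $\alpha$ is $F$-valued. Its state solves
\begin{equation}\label{input}
\begin{aligned}
dX&=[AX+b_0(t,X)]dt+\Gamma(q\,dt+d\beta)+[BX+g(t,X)]dW\\
&\quad+\int_E\sigma(t,e,X(t-),\alpha(t))\mu(de,dt),\qquad X(0)=x.
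\end{aligned}
\end{equation}
Let $\cA^\beta$ be the set of $F$-valued $\mathbb G$-predictable controls. A control $u\in\cA^\beta$ defines the input $q=k(t,X(t-),u)$, $\alpha=u$, and has the cost
\[
L_n^\beta(u)=\EE\Big[\int_0^T\{l(t,X^u(t),u(t))+\xi_{u(t)}(nt)\}dt+\Psi(X^u(T))\Big].
\]

We compare all inputs on one reference space. Let $(\Omega^0,\PP^0)$ be the canonical space of three independent noises $(W,\bar\beta,N)$ on $[0,T]$. Here $\bar\beta$ is a cylindrical Wiener process, and $N$ is a Poisson measure with marks $(e,a)\in E\times F$ and intensity $\nu(de)dt/|F|$ for each $a$. Forgetting $a$ gives a copy of $\mu$.

The \emph{record} of an input is the $\Omega^0$-valued random variable
\[
O=\Big(W,\ \beta+\int_0^\cdot q\,dt,\ N^\alpha\Big),
\]
where $N^\alpha$ attaches the mark $\alpha(t)$ to each atom $(t,e)$ of $\mu$.

\begin{lemma}\label{ac}
For every input and every Borel $f\ge0$ on $\Omega^0$, we have $\EE f(O)\le K(\EE^0f^2)^{1/2}$.
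\end{lemma}

\begin{proof}
Let $\tilde\PP$ be the Girsanov measure under which $(W,\beta+\int q\,dt,\mu)$ has the original law of $(W,\beta,\mu)$. Since $q$ is bounded, all moments of $d\PP/d\tilde\PP$ are bounded uniformly in the input. Let $|\mu|$ be the number of atoms of $\mu$. Bounding $f(O)^{3/2}$ by its sum over all $|F|^{|\mu|}$ possible markings gives
\[
\tilde\EE f(O)^{3/2}\le\EE^0\big[|F|^{|\mu|}f^{3/2}\big].
\]
Now apply H\"older's inequality twice, using that $|\mu|$ has a Poisson law.
\end{proof}

Thus almost surely defined functionals on $\Omega^0$ can be composed with $O$. Stochastic integrals are preserved by this composition, as one sees by approximating with elementary integrands. Let $X^0$ solve \eqref{input} on $\Omega^0$, with $q\,dt+d\beta$ replaced by $d\bar\beta$ and with each jump using its own mark $a$. By uniqueness, $X^0\circ O$ is the state of the input.

For $Z\in\ell^2$ and a square integrable function $R$ on $E\times F$, define on $\Omega^0$
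\begin{align*}
\cH_a(t,Z,R)&=l(t,X^0(t-),a)+\langle Z,k(t,X^0(t-),a)\rangle+\int_ER(e,a)\nu(de),\\
f_n(t,Z,R)&=\min_{a\in F}\{\cH_a(t,Z,R)+\xi_a(nt)\}-\frac1{|F|}\sum_{a\in F}\int_ER(e,a)\nu(de).
\end{align*}
The map $f_n$ is Lipschitz in $(Z,R)$, uniformly in $n$. By Lemma \ref{A3}, the backward equation
\begin{equation}\label{bsde}
dY=-f_n(t,Z,R)dt+\langle Z,d\bar\beta\rangle+Z'dW+\int_{E\times F}R\,d\tilde N,\qquad Y(T)=\Psi(X^0(T)),
\end{equation}
has a unique solution, bounded in $L^2$ uniformly in $n$. Write $\cH^n=(\cH_a(t,Z,R))_{a\in F}$ along this solution, and define the \emph{regret} of an action $a$ by
\[
\rho(t,a)=\cH^n_a(t)+\xi_a(nt)-\min_{a'\in F}\{\cH^n_{a'}(t)+\xi_{a'}(nt)\}\ge0.
\]
A superscript $u$ will denote composition with the record of the control $u$. We suppress $n$ in such compositions, and write $\rho^u(t)$ for the regret of the action $u(t)$.

\begin{lemma}\label{regret}
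Let an input on $[0,s]$ be continued by a control $v$ on $(s,T]$. After composition with the resulting record, we have on $(s,T]$
\begin{equation}\label{fund}
dY=\big[\rho(t,v)-l(t,X,v)-\xi_v(nt)\big]dt+dM,
\end{equation}
where
\[
dM=\langle Z,d\beta\rangle+Z'dW+\int_ER(t,e,v)\tilde\mu(de,dt)
\]
defines a martingale with $\EE\sup|M|<\infty$. The continuation can be chosen to make $\EE\int_s^T\rho(t,v)dt$ arbitrarily small. In particular,
\begin{equation}\label{gapid}
L_n^\beta(u)-\inf L^\beta_n=\EE\int_0^T\rho^u\,dt,\qquad u\in\cA^\beta.
\end{equation}
The infimum is approached by controls that are constant on the intervals of a deterministic grid and do not use the noise at negative times.
\end{lemma}

\begin{proof}
Substituting the record into \eqref{bsde} gives \eqref{fund}. Lemma \ref{ac} shows that $(\int(|Z|^2+|Z'|^2)dt)^{1/2}$ and $\iint|R(t,e,v)|\nu(de)dt$ are integrable. This gives the assertion about $M$.

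On $\Omega^0$, choose a predictable action with zero regret. Approximate it in measure by a process $\hat a$ whose value on each grid interval $(s_i,s_{i+1}]$ is an $F$-valued Borel function of the path up to $s_i$. By dominated convergence, $\EE^0(\int_0^T\rho(t,\hat a)dt)^2$ can be made arbitrarily small.

Now define $v=\hat a\circ O$ on $(s,T]$, one interval at a time. This is possible because the record up to $s_i$ determines $v$ on the next interval, and the state equation then extends the record. By Lemma \ref{ac}, the expected regret is small.

For $s=0$, identity \eqref{fund} gives $L_n^\beta(u)=Y(0)+\EE\int_0^T\rho^u dt$, where $Y(0)$ is a constant. The remaining assertions follow.
\end{proof}

\begin{lemma}\label{lip}
Let $X^1,X^2$ be the states of two inputs, and let $Y^1,Y^2$ be the compositions of $Y$ with their records. Almost surely,
\begin{equation}\label{Ylip}
|Y^1(s)-Y^2(s)|\le K\|X^1(s)-X^2(s)\|,\qquad s\in[0,T].
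\end{equation}
Moreover, for $u,v\in\cA^\beta$, almost everywhere in $(t,\omega)$,
\begin{equation}\label{Hlip}
|\cH^u-\cH^v|\le K\big(|Z^u-Z^v|+(1+|Z^u|)\|X^u-X^v\|\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $s$. Continue the second input after $s$ by a control with small expected regret, and continue the first input by the \emph{same} control process. By Lemma \ref{A2}, the conditional expectations of the two remaining costs differ by at most $K\|X^1(s)-X^2(s)\|$.

By \eqref{fund}, $Y^1(s)$ is at most the first conditional cost. Also, $Y^2(s)$ is the second conditional cost minus a term that is arbitrarily small in $L^1$. This proves one half of \eqref{Ylip} at time $s$. Symmetry and right continuity complete its proof.

Let $T_j$ be the jump times of $\mu$, with $T_0=0$. Fix $j$ and $a\in F$. In the inputs of $u$ and $v$, keep the components $q$ and replace the jump actions by $a$ on $(T_{j-1},T_j]$. The records do not change before $T_j$.

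If the $j$th jump has mark $e$, the two modified processes $Y$ now jump by $R^u(T_j,e,a)$ and $R^v(T_j,e,a)$. The states jump by $\sigma(T_j,e,X^u(T_j-),a)$ and $\sigma(T_j,e,X^v(T_j-),a)$. Apply \eqref{Ylip} just before and at $T_j$. It follows that
\[
|R^u(t,e,a)-R^v(t,e,a)|\le K\|X^u(t-)-X^v(t-)\|
\]
at every atom $(t,e)$ of $\mu$. The set where this inequality fails is predictable and is not charged by $\mu$. It is therefore null for $\PP\otimes dt\otimes\nu$. Estimate \eqref{Hlip} now follows from the definition of $\cH$.
\end{proof}

The next lemma is where the oscillation of $\psi^n$ is used.

\begin{lemma}\label{margin}
For every $\kappa>0$ there are $\eta\in(0,\kappa]$ and $n_0$ with the following property. If $n\ge n_0$ and $u,v$ are $\eta$-minimizers of $L^\beta_n$, there is a random variable $\mathcal E\ge0$ with $\EE\mathcal E\le\kappa$ such that, almost surely, for every interval $I\subset[0,T]$,
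\begin{equation}\label{marg}
\int_I\one_{u\ne v}\,dt\le K\int_I|\cH^u-\cH^v|\,dt+\mathcal E .
\end{equation}
The constant $K$ does not depend on $\kappa$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\cH^n$ converges.}
Define $f_\infty$ by replacing $\min_a\{\cH_a+\xi_a(nt)\}$ in $f_n$ with $\int_0^1\min_a\{\cH_a+\xi_a(s)\}ds$. Mark the corresponding solution of \eqref{bsde} with a superscript $\infty$, and put
\[
S_n(t)=\int_0^t(f_n-f_\infty)(s,Z^\infty,R^\infty)ds .
\]
The integrand is bounded by $\eps'$. Approximating each path of $\cH^\infty$ in $L^1(0,T)$ by step functions and using periodicity, we get $S_n(T)\to0$ almost surely, hence in $L^2$.

The process $Y^\infty-S_n$ solves the backward equation with generator $f_n$ and terminal value $\Psi(X^0(T))-S_n(T)$. By Lemma \ref{A3}, $\cH^n\to\cH^\infty$ in $L^2(\PP^0\otimes dt)$.

\emph{Step 2: near ties are rare.}
For $y\in\R^F$, let $\operatorname{gap}(y)$ be the difference between its two smallest coordinates. With $C_F=|F|^2/\eps'$, the uniform distribution of $\xi$ gives
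\begin{equation}\label{ties}
\operatorname{Leb}\{s\in[0,1]:\operatorname{gap}(y+\xi(s))\le r\}\le C_Fr,\qquad y\in\R^F,\ r>0.
\end{equation}
Let $\bar\cH$ be the pathwise average of $\cH^\infty$ over each of $p$ equal subintervals of $[0,T]$. Put
\[
\mathsf e=\rho^u+\rho^v+2|\cH^u-\bar\cH^u|+2|\cH^v-\bar\cH^v|.
\]
Suppose $u(t)\ne v(t)$. Both actions then minimize $\bar\cH^u+\xi(nt)$ up to an error $\mathsf e+2|\bar\cH^u-\bar\cH^v|$, so the gap is at most this error. Hence, for every $r>0$,
\[
\one_{u\ne v}\le\one\big\{\operatorname{gap}(\bar\cH^u+\xi(nt))\le r+2|\bar\cH^u-\bar\cH^v|\big\}+\mathsf e/r .
\]
The interval $I$ splits into at most $p$ pieces on which $\bar\cH^u$ and $\bar\cH^v$ are constant. Each piece consists of full periods of $\xi(n\,\cdot)$ and a remainder of length at most $1/n$. Apply \eqref{ties} on each period, and use $2|\bar\cH^u-\bar\cH^v|\le2|\cH^u-\cH^v|+\mathsf e$. We obtain \eqref{marg} with $K=2C_F$ and
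\[
\mathcal E=C_FTr+(C_F+1/r)\int_0^T\mathsf e\,dt+p/n .
\]
By \eqref{gapid} and Lemma \ref{ac},
\[
\EE\int_0^T\mathsf e\,dt\le2\eta+K\|\cH^n-\bar\cH\|_{L^2(\PP^0\otimes dt)} .
\]
Choose $r$ small, then $p$ large and $\eta$ small, and finally $n_0$ large.
\end{proof}

\begin{proposition}\label{aux}
For every $\delta>0$ there are $\eta>0$ and $n_0$ such that, for all $n\ge n_0$, any two $\eta$-minimizers $u,v$ of $L_n^\beta$ satisfy $d_0(u,v)\le\delta$.
\end{proposition}

\begin{proof}
Take $\kappa,\eta,n_0$ as in Lemma \ref{margin}. For $\Lambda\ge1$, set
\[
\tau=\inf\Big\{t:\int_0^t|Z^u|^2ds\ge\Lambda^2\Big\}\wedge T,\qquad D(t)=\EE\int_0^{t\wedge\tau}\one_{u\ne v}\,ds .
\]
Lemma \ref{ac} gives $\PP(\tau<T)\le K/\Lambda$, and Lemma \ref{A2} gives
\begin{equation}\label{XD}
\EE\sup_{s\le t\wedge\tau}\|X^u(s)-X^v(s)\|\le KD(t).
\end{equation}
Subtract the identities \eqref{fund} for $u$ and $v$. The running costs differ by at most $K(\|X^u-X^v\|+\one_{u\ne v})$. Thus \eqref{Ylip}, \eqref{gapid} and \eqref{XD} yield
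\[
\EE\sup_{s\le t\wedge\tau}|M^u(s)-M^v(s)|\le K(D(t)+\eta).
\]
The quadratic variation of $M^u-M^v$ dominates $\int|Z^u-Z^v|^2ds$. By Davis' inequality,
\begin{equation}\label{ZD}
\EE\Big(\int_0^{t\wedge\tau}|Z^u-Z^v|^2ds\Big)^{1/2}\le K(D(t)+\eta).
\end{equation}
Apply \eqref{marg} on $(s\wedge\tau,t\wedge\tau]$. By \eqref{Hlip}, the Cauchy--Schwarz inequality in time, \eqref{XD} and \eqref{ZD},
\[
D(t)-D(s)\le K\Lambda\sqrt{t-s}\,(D(t)+\eta)+\kappa .
\]
When $K\Lambda\sqrt{t-s}\le1/2$, this gives $D(t)\le2D(s)+3\kappa$. A number of iterations that depends on $\Lambda$, but not on $\kappa$ or $n$, gives $D(T)\le K_\Lambda\kappa$. Therefore
\[
d_0(u,v)\le K_\Lambda\kappa+KT/\Lambda.
\]
Choose $\Lambda$ large and then $\kappa$ small.
\end{proof}

\section{Existence and uniqueness of optimal controls}

We now realize the original problem, with the perturbation $\gamma^m$, on the probability space of Section 4. Put $h=T/m$ and $t_i=ih$. Define $W^m(0)=0$ and, for $t\in[t_i,t_{i+1}]$,
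\begin{equation}\label{Wm}
W^m(t)-W^m(t_i)=\sum_{j\ge0}\big(\beta_j(t_i)-\beta_j(t_{i-1})\big)\int_0^{(t-t_i)/h}r_j(s)ds .
\end{equation}
On each interval this is the orthogonal series expansion of a Brownian motion, with coefficients taken from the preceding interval. Hence $W^m$ is a Brownian motion independent of $\mu$. The augmented filtration $\mathbb F^m$ of $(W^m,\mu)$ is contained in $\mathbb G$, although $W^m$ is not a $\mathbb G$-Brownian motion.

Consider the $\mathbb F^m$-adapted processes
\[
\beta_j^m(t)=\int_0^tr_j(s/h)\,dW^m(s),\qquad j\ge0 .
\]
By orthonormality, $\beta^m_j(t_i)=\beta_j(t_{i-1})-\beta_j(-h)$. Each $\beta_j^m$ is a time-changed Brownian motion with speed at most $2$. Consequently
\begin{equation}\label{bconv}
\lim_{m\to\infty}\EE\sup_{0\le t\le T}|\beta^m_j(t)-\beta_j(t)|^2=0,\qquad j\ge0.
\end{equation}
In particular $W^m=\beta_0^m\to W$. Note also that $\int_0^t\gamma^mdW^m=\sum_{j\ge1}\beta_j^m(t)\Gamma e_j$.

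Let $\cA^m\subset\cA^\beta$ be the set of $F$-valued $\mathbb F^m$-predictable controls. For $u\in\cA^m$, let $L^m_n(u)$ be the Lagrangian of \eqref{state}--\eqref{con} with $\pi=(\gamma^m,\psi^n)$, driven by $(W^m,\mu)$ and with all coefficients evaluated along $(W^m,\mu)$. Since $(W^m,\mu)$ has the law of $(W,\mu)$, this is a copy of the restricted problem in Lemma \ref{finite}.

\begin{lemma}\label{transfer}
For fixed $z$ and $n$, as $m\to\infty$,
\[
\sup_{u\in\cA^m}|L^m_n(u)-L^\beta_n(u)|\to0\qquad\text{and}\qquad\inf_{\cA^m}L_n^m\to\inf_{\cA^\beta}L_n^\beta .
\]
\end{lemma}

\begin{proof}
For a process $X$ and $w\in\{W,W^m\}$, collect the quantities needed to compute the drift and the cost:
\[
\cD_w(X)=\Big(\big(k(\cdot,X(\cdot),a),\,l(\cdot,X(\cdot),a)\big)_{a\in F},\ \Psi(X(T))\Big).
\]
The coefficients are evaluated along $(w,\mu)$. This is an element of the separable Hilbert space $L^2(0,T;(\ell^2\times\R)^F)\times\R$, and it is Lipschitz in $X$ for the uniform norm.

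Take any sequence $u^m\in\cA^m$. Let $X^m$ be the corresponding states in the problem $L_n^m$, and let $q^m=k(t,X^m(t-),u^m)$, evaluated along $(W^m,\mu)$. Let $\hat X^m$ solve \eqref{input} with the input $(q^m,u^m)$. We claim that
\begin{equation}\label{claim}
\EE\,|\cD_{W^m}(X^m)-\cD_W(\hat X^m)|\to0 .
\end{equation}

\emph{Step 1: reduction to finitely many paths.}
For a continuous adapted $V$-valued process $\theta$ with $\theta(0)=0$, let $X[w,\theta,\alpha]$ solve
\[
X(t)=x+\theta(t)+\int_0^t(AX+b_0(X))ds+\int_0^t(BX+g(X))dw+\int_0^t\!\!\int_E\sigma(X(s-),\alpha)\,d\mu .
\]
The coefficients are evaluated along $(w,\mu)$. The filtration is $\mathbb G$ if $w=W$, and $\mathbb F^m$ if $w=W^m$.

Fix $\zeta>0$. Choose an operator $\Gamma'$ with values in $V$ that vanishes on all but finitely many $e_j$ and satisfies $\|\Gamma-\Gamma'\|_{HS}\le\zeta$. Put
\[
\theta^m=\sum_{j\ge1}\beta_j^m\,\Gamma'e_j+\Gamma'\int_0^\cdot q^m\,ds .
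\]
Sample $\theta^m$ on a uniform grid, round the samples to a finite subset of the range of $\Gamma'$ that contains $0$, and interpolate linearly with a delay of one step. The resulting process $\hat\theta^m$ is $\mathbb F^m$-adapted. By \eqref{bconv} and the boundedness of $q^m$, the grid and the finite set can be chosen independently of $m$ so that
\[
\limsup_m\EE\sup_t\|\theta^m(t)-\hat\theta^m(t)\|_V^2\le\zeta^2.
\]
The paths of all the $\hat\theta^m$ then lie in one finite set $\Theta$.

By orthonormality, $\int_0^T\|\sum_{j\ge1}r_j(t/h)(\Gamma-\Gamma')e_j\|^2dt\le T\zeta^2$. Lemma \ref{A1} and \eqref{bconv} therefore give
\begin{equation}\label{approx}
\limsup_m\EE\Big[\sup_t\|X^m-X[W^m,\hat\theta^m,u^m]\|+\sup_t\|\hat X^m-X[W,\hat\theta^m,u^m]\|\Big]\le K\zeta,
\end{equation}
where $K$ does not depend on $\zeta$.

\emph{Step 2: comparison for a fixed path.}
Let $\vartheta\in\Theta$, and let $\mathbf a$ be a deterministic sequence of actions for the successive jumps. Then
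\[
\cD_w(X[w,\vartheta,\mathbf a])=\Xi_{\vartheta,\mathbf a}(w,\mu)
\]
for a Borel functional $\Xi_{\vartheta,\mathbf a}$ that does not depend on $m$. The pairs $(W^m,\mu)$ all have the same law and converge in probability to $(W,\mu)$. By Lusin's theorem,
\[
\Xi_{\vartheta,\mathbf a}(W^m,\mu)\to\Xi_{\vartheta,\mathbf a}(W,\mu)\quad\text{in probability.}
\]
Consider the event on which $\hat\theta^m=\vartheta$ and the values of $u^m$ at the jump times agree with $\mathbf a$. On it, the last assertion of Lemma \ref{A1} gives $X[w,\hat\theta^m,u^m]=X[w,\vartheta,\mathbf a]$ for both choices of $w$.

For each $j_0$, the set $\{|\mu|\le j_0\}$ is covered by such events, for a finite list of pairs $(\vartheta,\mathbf a)$ that does not depend on $m$. Letting $j_0\to\infty$, we find that
\[
\cD_{W^m}(X[W^m,\hat\theta^m,u^m])-\cD_W(X[W,\hat\theta^m,u^m])\to0
\]
in probability. This sequence is bounded in $L^2$, so it converges in $L^1$. Together with \eqref{approx}, this proves \eqref{claim}, since $\zeta$ is arbitrary.

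\emph{Step 3: the costs.}
By \eqref{claim}, $\EE\int_0^T|q^m-k(t,\hat X^m,u^m)|dt\to0$, where $k$ is now evaluated along $(W,\mu)$. Thus $\hat X^m$ solves the state equation of Section 4 for the control $u^m$, up to a drift that tends to zero in $L^1$. Lemma \ref{A2} and \eqref{claim} give $L_n^m(u^m)-L_n^\beta(u^m)\to0$. As the sequence $u^m$ was arbitrary, the first assertion follows.

For the second, take a nearly optimal piecewise constant control from Lemma \ref{regret}. Its value on $(s_i,s_{i+1}]$ can be approximated in probability by a function of $\mu|_{(0,s_i]}$ and of finitely many indicators $\one\{\beta_j(s)\le y\}$, with $j\ge0$ and $0<s\le s_i$. Replace $\beta_j$ by $\beta_j^m$ in these indicators. By \eqref{bconv}, we obtain controls in $\cA^m$ that converge in $d_0$.

Since $L_n^\beta$ is $d_0$-continuous by Lemma \ref{A2}, we have $\inf_{\cA^m}L_n^\beta\to\inf_{\cA^\beta}L_n^\beta$. The first assertion finishes the proof.
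\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $\mathcal X\subset H$ be $\sigma$-compact. There is a dense $G_\delta$ set $\Pi_0\subset\Pi$ such that the following holds for all $\pi\in\Pi_0$ and all $x\in\mathcal X$.
\begin{enumerate}
\item[(a)] For every $\lambda\in\R^d$, the functional $J+\lambda\cdot G$ has a unique minimizer $u_\lambda\in\cA$, and every minimizing sequence converges to it.
\item[(b)] For every $c$ in the relative interior of the convex hull of $G(\cA)$, Problem \ref{prob} is feasible and has exactly one optimal control $\bar u\in\cA$. Moreover, $\bar u=u_\lambda$ for some $\lambda\in\R^d$.
\item[(c)] For such $c$, every sequence $u_j\in\cA$ with $G(u_j)\to c$ and $\limsup_jJ(u_j)\le J(\bar u)$ converges to $\bar u$.
\end{enumerate}
\end{theorem}

\begin{proof}We first finish the proof that $\Pi(\cZ,\delta)$ is dense, in the notation of Section 3. For each $z\in\cZ$, Proposition \ref{aux} provides $\eta_z>0$ and $n_z$ such that the $4\eta_z$-minimizers of $L_n^\beta$ have $d_0$-diameter at most $\delta/2$ whenever $n\ge n_z$.

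By \eqref{equi}, there is a ball around $z$ on which the Lagrangians with perturbation $(\gamma^m,\psi^n)$ differ from those at $z$ by at most $\eta_z/2$, uniformly in $m$, $n$ and the control. Cover $\cZ$ by finitely many of these balls, with centres $z_i$, and fix $n\ge\max_in_{z_i}$. By Lemma \ref{transfer}, we can then fix $m$ so that, at each $z_i$, every $2\eta_{z_i}$-minimizer of $L_n^m$ is a $4\eta_{z_i}$-minimizer of $L_n^\beta$.

Let $\eta=\min\{\delta/8,\min_i\eta_{z_i}\}$. If $z$ lies in the $i$th ball, each $\eta$-minimizer of $L_n^m$ at $z$ is a $2\eta_{z_i}$-minimizer at $z_i$. Lemma \ref{finite} therefore gives
\[
\sup_{z\in\cZ}\Delta\big((\gamma^m,\psi^n),z;\eta\big)\le2\eta+\delta/2<\delta .
\]
This proves density.

Write $\mathcal X\times\R^d=\bigcup_i\cZ_i$ with $\cZ_i$ compact, and set $\Pi_0=\bigcap_{i,j}\Pi(\cZ_i,1/j)$. By Lemma \ref{open} and Baire's theorem, $\Pi_0$ is a dense $G_\delta$ set. Assertion (a) holds on it.

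For (b), let $S$ be the linear span of $G(\cA)-c$, and define
\[
\omega(\lambda)=\inf_{u\in\cA}\{J(u)+\lambda\cdot(G(u)-c)\},\qquad\lambda\in S .
\]
This function is continuous. The condition on $c$ gives $r>0$ such that $\inf_u\lambda\cdot(G(u)-c)\le-r|\lambda|$ for all $\lambda\in S$. Since $J$ is bounded, $\omega$ attains its maximum at some $\bar\lambda\in S$.

For $y\in S$, $t>0$ and $\lambda=\bar\lambda+ty$, we have
\[
\omega(\bar\lambda)\ge\omega(\lambda)\ge\omega(\bar\lambda)+t\,y\cdot(G(u_\lambda)-c).
\]
As $t\downarrow0$, the controls $u_\lambda$ form a minimizing family for $J+\bar\lambda\cdot G$. By (a), they converge to $\bar u:=u_{\bar\lambda}$. Hence $y\cdot(G(\bar u)-c)\le0$ for all $y\in S$, which means $G(\bar u)=c$.

On feasible controls, $J$ and $J+\bar\lambda\cdot G$ differ by a constant. So $\bar u$ is the unique optimal control. Finally, a sequence as in (c) is minimizing for $J+\bar\lambda\cdot G$, and (a) applies.
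\end{proof}

One can take $\mathcal X=H$ when $\dim H<\infty$, and $\mathcal X=V$ when the embedding $V\subset H$ is compact. The case $\lambda=0$ of (a) is the unconstrained problem. For the scalar constraint of \cite{MST} we obtain the following.

\begin{corollary}
Let Assumption \ref{ass} hold with $d=1$, and fix $x\in H$. Suppose that, for $\pi=0$, the quantity $\EE[\phi(X^u(T))]$ takes both signs on $\cA$. Then, for all $\pi$ in a dense $G_\delta$ subset of a neighbourhood of $0$ in $\Pi$, the problem with the constraint $\EE[\phi(X(T))]=0$ has exactly one optimal control. This control minimizes $J+\lambda G$ over all of $\cA$ for some $\lambda\in\R$.
\end{corollary}

\begin{proof}
By Lemma \ref{A1}, the sign condition persists for small $\gamma$. Apply Theorem \ref{main} with $\mathcal X=\{x\}$.
\end{proof}

The perturbation $\psi$ cannot be omitted, since every feasible control is optimal when the cost vanishes. The next example shows that $\gamma$ cannot be omitted either, even if the initial state is also allowed to vary.

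\begin{example}
Let $H=V=\R$, $T=1$ and $U=\{-1,1\}$, and consider
\[
dX=u\,dt,\qquad J(u)=\EE\Big[\int_0^1\psi(t,u)dt-|X(1)|\Big],\qquad \EE X(1)=0 .
\]
For $|x|\le1/4$, the level $0$ is interior to the convex hull of $G(\cA)$. We show that there is no optimal control whenever $|x|\le1/4$ and $\|\psi\|_\infty\le1/4$.

Up to a constant in $J$, we may write $\psi(t,u)=\psi_1(t)u$ with $|\psi_1|\le1/4$. Put $\bar\psi=\int_0^1\psi_1dt$ and $y=\int_0^1u\,dt$, and let $s\in\{-1,1\}$ be a sign of $x+y$. Since $\int_0^1|u-s|dt=|y-s|=1-sy$,
\begin{align*}
\int_0^1\psi_1u\,dt-|x+y|
&=-1+(\bar\psi-x)y+(1-sy)+x(y-s)+\int_0^1(\psi_1-\bar\psi)(u-s)dt\\
&\ge-1+(\bar\psi-x)y+\tfrac14(1-sy).
\end{align*}
The constraint says that $\EE y=-x$. Thus $J(u)\ge-1-(\bar\psi-x)x$, and equality requires $u$ to be almost surely constant in time. In that case $y$ is $\mathscr F_{0+}$-measurable, hence a deterministic element of $\{-1,1\}$. This contradicts $\EE y=-x$.

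The bound is nevertheless the infimum. Take $u=1$ on $[0,h]$. Afterwards take $u=1$ on an event in $\mathscr F_h$ and $u=-1$ on its complement, with the probability of the event chosen so that $\EE y=-x$. The costs of these feasible controls tend to the bound as $h\downarrow0$.
\end{example}

\appendix
\section{Appendix}

We record the estimates used above. The noises are Wiener processes and a Poisson measure of finite intensity with respect to a filtration $(\mathscr G_t)$, and $A,B$ satisfy Assumption \ref{ass}(i). The first lemma is the standard variational theory; see \cite{Gy,GK} and \cite{TM}.

\begin{lemma}\label{A1}
Let $f_1,f_2,f_3$ be predictable, $H$-valued, uniformly Lipschitz in the state and square integrable at $0$. Let $f_0$ be a predictable square integrable $V^*$-valued process, and let $\Gamma$ be Hilbert--Schmidt. Then the equation
\[
dX=[AX+f_0+f_1(X)]dt+[BX+f_2(X)]dW+\Gamma d\beta+\int_Ef_3(e,X(t-))\mu(de,dt),\quad X(0)=x,
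\]
has a unique solution in $L^2(\Omega\times(0,T);V)$ with c\`adl\`ag paths in $H$, and
\[
\EE\sup_t\|X\|^2\le K\Big(\|x\|^2+\|\Gamma\|_{HS}^2+\|f_0\|^2_{L^2}+\sum_{i=1}^3\|f_i(0)\|^2_{L^2}\Big).
\]
The difference of two solutions with the same $A,B$ satisfies the same estimate in terms of the differences of the data, with the $f_i$ evaluated along one of the solutions.

One may add to the integral equation a continuous adapted $V$-valued process $\theta$ with $\EE\sup_t\|\theta\|_V^2<\infty$. The solutions then satisfy
\[
\EE\sup_t\|X^\theta-X^{\theta'}\|^2\le K\,\EE\sup_t\|\theta-\theta'\|_V^2 .
\]
If two such equations differ only in $\theta$ and $f_3$, their solutions agree almost surely on the event that the paths of $\theta$ agree and the maps $f_3$ agree at all atoms of $\mu$.
\end{lemma}

The assertions involving $\theta$ follow by considering $X-\theta$. The last one is pathwise uniqueness between successive jumps, stopped when the two processes $\theta$ first separate.

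Changing an action on a short time interval can change the state by a large amount with small probability. For this reason we also need an $L^1$ estimate.

\begin{lemma}\label{A2}
Let $P$ be a square integrable solution of
\[
dP=(AP+f_1)dt+(BP+f_2)dW+\int_Ef_3\,\mu(de,dt).
\]
Suppose that $\|f_2\|\le C\|P\|$ and $\|f_1\|+\|f_3(t,e)\|\le C\|P(t-)\|+\chi(t)$, where $\chi\ge0$ is predictable. Then, for every $s$ and every stopping time $\tau\in[s,T]$,
\[
\EE\Big[\sup_{s\le t\le\tau}\|P(t)\|\,\Big|\,\mathscr G_s\Big]\le K\Big(\|P(s)\|+\EE\Big[\int_s^\tau\chi\,dt\,\Big|\,\mathscr G_s\Big]\Big).
\]
\end{lemma}

\begin{proof}
Put $S=(\|P\|^2+\epsilon^2)^{1/2}$. We use It\^o's formula for $\|P\|^2$ \cite{GK}, coercivity, Young's inequality and the concavity of the square root. Between jumps they give
\[
dS\le\Big(KS+\chi-\frac{\alpha_0\|P\|_V^2}{4S}\Big)dt+\frac{(P,BP+f_2)_H}{S}\,dW .
\]
At a jump, $S$ increases by at most $CS(t-)+\chi(t)$. Since $\nu(E)<\infty$, Gronwall's lemma bounds the conditional expectations of $S(t\wedge\tau)$ and of $\int_s^\tau\|P\|_V^2S^{-1}dt$ by
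\[
K\Big(S(s)+\EE\Big[\int_s^\tau\chi\,dt\,\Big|\,\mathscr G_s\Big]\Big).
\]
The quadratic variation of the Brownian integral is at most $K\sup_{[s,\tau]}S\cdot\int_s^\tau\|P\|_V^2S^{-1}dt$. The inequalities of Davis and Young therefore give the same bound for $\EE[\sup_{[s,\tau]}S\,|\,\mathscr G_s]$. Let $\epsilon\to0$.
\end{proof}

The last lemma is the standard result for Lipschitz backward equations with jumps \cite{TL}. Its proof by martingale representation and contraction is unchanged for a cylindrical Wiener process; compare \cite{FT}.

\begin{lemma}\label{A3}
On $\Omega^0$, let $f(t,Z,R)$ be predictable, uniformly Lipschitz in $(Z,R)$ and square integrable at $(0,0)$. For every square integrable terminal value, the backward equation \eqref{bsde} with generator $f$ has a unique square integrable solution $(Y,Z,Z',R)$. Its $L^2$ norm is at most a constant times the sum of the $L^2$ norms of the terminal value and of $f(\cdot,0,0)$. The solution is Lipschitz in the terminal value for the $L^2$ norms. Both constants depend only on $T$ and the Lipschitz constant of $f$.
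\end{lemma}

\end{document}
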